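# The Worst-Case Generalization Gap of a Simplicial Complex Neural Layer: A Transition at Tetrahedra

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Simplicial Complex Neural (SCN) network of Wu et al. exchanges information between simplices of all orders up to $s$. Its known generalization bound grows exponentially with training time, at a rate proportional to $s^2$. In this paper, we determine how far that bound can be improved. We consider one scalar-output layer with unit simplex weights, a fixed mixing parameter, and features of spectral norm at most one. It is trained by $T$ stochastic gradient steps of size $\eta$ on $m\le n/2$ uniform samples from $n$ simplices. We find, up to constant factors, the largest expected generalization gap over complexes, features, labels, and smooth bounded 1-Lipschitz losses, whose curvature and range may depend on the instance. When $\min\{m,T\}$ is proportional to $n$, this gap is $\eta T/m$ times $s^{3/2}$, $s$, $s^{1/2}$, and $(\ln s)^{1/2}$ for labeled nodes, edges, triangles, and tetrahedra, respectively. For each higher order, it does not grow with $s$. If all simplices of a pure complex are sampled, it decreases like $s^{-1/2}$. These rates follow from matching bounds that hold for every individual filter. We also show that one fixed loss attains the first three rates up to a factor $\ln s$, with $m=n$, small steps, and a specified training time.**

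***Index Terms*—Generalization error, lower bounds, Schatten norms, simplicial complex, stochastic gradient descent, transversal designs.**

## I. Introduction

Neural networks on simplicial complexes can classify edges and triangles as well as nodes. In [1], Wu et al. proposed the SCN network, whose filter $\mathbf B$ contains an incidence matrix for every pair of orders in $\{0,\dots,s\}$. They bounded $\|\mathbf B\|_2$ by $s$ and inserted this into the stability analysis of [2] for stochastic gradient descent (SGD). That analysis bounds the expected generalization gap by $\kappa/m$. Here $\kappa$ is proportional to $(1+c\eta\|\mathbf B\|_2^2\|\mathbf X\|_2^2)^T-1$, where $\mathbf X$ is the feature matrix and $c$ is a smoothness constant.

An example shows what the norm misses. Consider the complex generated by one hyperedge with $s+1$ nodes. On its $p$-simplices, the diagonal block of the filter multiplies the constant vector by $\alpha s$, where $\alpha$ is the mixing parameter. So the norm bound has the right order. However, this direction is shared by $\binom{s+1}{p+1}$ simplices, and it should be harder to overfit when more samples share it. The norm does not distinguish the tasks in this way.

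We show that the worst-case expected gap has order $\psi\,\eta T/m$, with $\psi$ given in Table I.

**TABLE I.** Worst-case rates for one scalar-output layer with unit weights, fixed $\alpha$, $\|\mathbf X\|_2\le1$, $s\ge2$, and $m\le n/2$ uniform samples. Here $\rho=\min\{m,T\}/n$.

| Sampled simplices | $\psi$ |
|---|---|
| Nodes | $s+\sqrt\rho\,s^{3/2}$ |
| Edges | $\ln s+\sqrt\rho\,s$ |
| Triangles | $1+\sqrt{\rho s}$ |
| Tetrahedra | $1+\sqrt{\rho\ln s}$ |
| $p$-simplices, $p\ge4$ | $p^2$ |
| All simplices | $1$ |
| All simplices of a pure complex | $1/s+\sqrt{\rho/s}$ |

The worst case is taken over smooth bounded 1-Lipschitz losses, with no uniform limit on curvature or range. Our contributions are as follows.

- For every filter and feature matrix, we show that an average row norm of the sampled kernel matrix determines the worst-case gap up to absolute constants when $m\le n/2$ (Theorem 1).
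- We find the largest possible order of this quantity for the SCN filter, which gives Table I (Theorem 2). The logarithmic rates are attained by superposing designs of about $\log_2s$ different block sizes.
- For nodes, edges, and triangles with $m=n$, we show that the exponents persist for one explicit loss and small learning rates, at a specified training time (Theorem 3).

Section II discusses earlier work, and Section III fixes the setting. Section IV proves the matching bounds. Section V treats the explicit loss, and Section VI concludes.

## II. Related Work

### A. Upper Bounds

Hardt et al. [3] proved stability bounds for SGD, which are linear in $\eta T/m$ for smooth convex losses and small steps. Verma and Zhang [4] adapted the method to graph convolutions without convexity. Their analysis was extended to hypergraphs [2], SCN [1], and deep graph networks [5]. The bounds in [1], [2], [4], [5] depend on the filter norm and are exponential in $T$.

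Uniform convergence can avoid the exponential. Tang and Liu [6] used transductive Rademacher complexity for graph networks. Chen et al. [7] obtained trajectory-dependent bounds for gradient flow on smooth bounded losses, with worst-case order $\sqrt{t/m}$ at time $t$, apart from a confidence term. Our upper bound is linear in $\eta T/m$ and uses only the Lipschitz constant. It relies on the double-sample argument for data-dependent classes, for which we refer to Foster et al. [8].

### B. Lower Bounds and Simplicial Models

Zhang et al. [9] constructed losses for which SGD trajectories separate exponentially fast. Schliserman et al. [10] proved generalization lower bounds by making the iterate store information about the sample. We borrow this idea of storage. In our setting the kernel is prescribed, and the loss sees only one scalar prediction and a binary label.

For simplicial networks, Bodnar et al. [11] studied expressive power, and Krishnagopal [12] developed a tangent kernel for Hodge message passing. The diagonal blocks of the SCN filter are sums of symmetrized up-down and down-up walks. Walks of this type are usually studied through their spectral gaps [13], whereas we need spectral moments on arbitrary complexes. We use two classical tools: the double counting behind the local LYM inequality [14], and Bush's polynomial designs [15]. To our knowledge, neither the matching bounds for each filter nor the rates in Table I have appeared before.

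## III. Methodology

### A. Notations

Let $\mathcal S$ be a finite simplicial complex of order $s\ge1$, so that its largest simplices have $s+1$ nodes. It is *pure* if every simplex lies in an $s$-simplex. The set of $p$-simplices is $\mathcal S_p$, and $n_p=|\mathcal S_p|$.

For $p<q$, let $\mathbf A_{p,q}$ be the $n_p\times n_q$ inclusion matrix. Let $\mathbf Z_{p,q}$ be the diagonal matrix of its row sums, with zeros replaced by ones, and let $\mathbf Z_{q,p}=\binom{q+1}{p+1}\mathbf I$. The matrix $\widehat{\mathbf A}_{p,q}=\mathbf Z_{p,q}^{-1/2}\mathbf A_{p,q}\mathbf Z_{q,p}^{-1/2}$ has spectral norm $\|\widehat{\mathbf A}_{p,q}\|_2\le1$ [1, Lemma 1]. Summing over its rows gives

$$\lambda_{p,q}:=\|\widehat{\mathbf A}_{p,q}\|_F^2=\frac{\#\{p\text{-simplices lying in a }q\text{-simplex}\}}{\binom{q+1}{p+1}}.\tag{1}$$

The Schatten $j$-norm is written $\|\cdot\|_{S_j}$. For matrices, $\ge$ is the entrywise order and $\succeq$ is the semidefinite order. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Hölder's inequality gives, for a nonnegative random variable $\xi$ that is not almost surely zero,

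$$\mathbb E\sqrt\xi\ge(\mathbb E\xi)^{3/2}(\mathbb E\xi^2)^{-1/2}.\tag{2}$$

In particular, $\mathbb E|\sum_i\epsilon_ia_i|\ge\|a\|_2/\sqrt3$ for independent uniform signs $\epsilon_i$.

### B. The SCN Layer

The layer is $\sigma(\mathbf{BXQ})$, where $\mathbf X=\operatorname{diag}(\mathbf X_0,\dots,\mathbf X_s)$ holds the features and $\mathbf Q$ is the parameter vector. For $\alpha\in(0,1)$, the filter has blocks

$$\mathbf B_{pp}=\alpha\sum_{i<p}\widehat{\mathbf A}_{i,p}^\top\widehat{\mathbf A}_{i,p}+\alpha\sum_{q>p}\widehat{\mathbf A}_{p,q}\widehat{\mathbf A}_{p,q}^\top,$$

$$\mathbf B_{pq}=(1-\alpha)\widehat{\mathbf A}_{p,q}\mathbf Z_{q,p}^{-1/2},\qquad\mathbf B_{qp}=(1-\alpha)\widehat{\mathbf A}_{p,q}^\top\mathbf Z_{p,q}^{-1/2}\quad(p<q).$$

This is the filter of [1] with its default unit weights. Some restriction on the weights is necessary, because scaling the node weights in [1] scales a summand of $\mathbf B_{11}$ and changes no degree.

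### C. Training and the Worst-Case Gap

Let $\mathsf D$ be a set of $n$ simplices, each with a fixed label $y_x$. The training samples $x_1,\dots,x_m$ are independent and uniform on $\mathsf D$. Starting from a fixed $\mathbf Q_0$, SGD draws independent uniform indices $i_1,\dots,i_T$ from $\{1,\dots,m\}$ and takes its $t$-th step on $z_t=x_{i_t}$.

Write $\phi_y(u)=\ell(\sigma(u),y)$ for the loss as a function of the pre-activation. Let $\mathbf B_{\mathsf D}$ consist of the rows of $\mathbf B$ indexed by $\mathsf D$, and put $\mathbf K=\mathbf B_{\mathsf D}\mathbf X\mathbf X^\top\mathbf B_{\mathsf D}^\top$. The pre-activations $f_t=\mathbf B_{\mathsf D}\mathbf X\mathbf Q_t$ obey

$$f_t=f_{t-1}-\eta\,\phi_{y_{z_t}}'\big(f_{t-1}(z_t)\big)\,\mathbf K(\cdot,z_t).\tag{3}$$

With $g_f(x)=\phi_{y_x}(f(x))$, the generalization gap is

$$G=\mathbb E_{i_1,\dots,i_T}\Big[\frac1n\sum_{x\in\mathsf D}g_{f_T}(x)-\frac1m\sum_{i=1}^mg_{f_T}(x_i)\Big].$$

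The *worst-case gap* $\Gamma$ is the supremum of $\mathbb EG$ over labels, initial parameters, and losses for which every $\phi_y$ is smooth, bounded, nonnegative, and 1-Lipschitz. By rescaling, all our upper bounds hold for $L$-Lipschitz losses with an extra factor $L^2$. Throughout, $k=\min\{m,T\}$ and $\rho=k/n$.

## IV. Theoretical Analysis

We first express $\Gamma$ through the kernel. We then maximize that expression over complexes.

### A. The Gap of a Fixed Filter

For independent uniform $x_1,x_2,\ldots\in\mathsf D$, define

$$\Psi_k=\mathbb E\Big(\sum_{j=1}^k\mathbf K(x_1,x_j)^2\Big)^{1/2}.$$

*Theorem 1:* For arbitrary matrices $\mathbf B$ and $\mathbf X$, and all $\eta>0$ and $m,T\ge1$,

$$\Gamma\le6\,\frac{\eta T}m\Psi_k.$$

If $m\le n/2$, then also $\Gamma\gtrsim\frac{\eta T}m\Psi_k$. The lower bound is attained with labels in $\{\pm1\}$, $\mathbf Q_0=0$, and a loss that depends on $\mathbf K$, $\eta$, and $T$.

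### B. Proof of Theorem 1

Lemma 1 is the upper bound. Lemma 2 builds a loss under which each prediction records a kernel-weighted vote of the labels seen so far. Lemma 3 measures what SGD gains by following that vote.

*Lemma 1:* If every $\phi_y$ is differentiable and 1-Lipschitz, then $\mathbb EG\le6\eta T\Psi_k/m$.

*Proof:* Fix $i_1,\dots,i_T$. Let $c_j$ count the occurrences of the index $j$, and let $J=\{j:c_j>0\}$, so that $|J|\le k$. A sample with index outside $J$ is independent of $f_T$ and contributes zero to the expected gap.

Take an independent copy $x_1',\dots,x_m'$ of the sample. By (3), $f_T$ belongs to

$$\mathcal F=\Big\{f_0+\eta\sum_{j\in J}c_j\big(a_j\mathbf K(\cdot,x_j)+a_j'\mathbf K(\cdot,x_j')\big):|a_j|,|a_j'|\le1\Big\}.$$

Exchanging $x_j$ and $x_j'$ leaves $\mathcal F$ unchanged. Hence the expected gap is at most

$$\frac1m\mathbb E\sup_{f\in\mathcal F}\sum_{i\in J}\epsilon_i\big(g_f(x_i')-g_f(x_i)\big)\le\frac2m\mathbb E\sup_{f\in\mathcal F}\sum_{i\in J}\epsilon_ig_f(x_i).$$

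The contraction lemma [16, Lemma 26.9] states that applying 1-Lipschitz maps to the coordinates of a set does not increase its Rademacher average. We may therefore replace $g_f$ by $f$, which gives

$$\frac{2\eta}m\sum_{j\in J}c_j\,\mathbb E\Big[\Big|\sum_{i\in J}\epsilon_i\mathbf K(x_i,x_j)\Big|+\Big|\sum_{i\in J}\epsilon_i\mathbf K(x_i,x_j')\Big|\Big]\le\frac{2\eta T}m(\Psi_k+\Psi_{k+1}).$$

Since $\mathbf K\succeq0$, we have $\mathbb E|\mathbf K(x_1,x_2)|\le\mathbb E\mathbf K(x_1,x_1)\le\Psi_k$. Thus $\Psi_{k+1}\le2\Psi_k$. ∎

For labels in $\{\pm1\}$, and with $\operatorname{sgn}0=0$, put

$$u_t=\sum_{\tau\le t}y_{z_\tau}\mathbf K(\cdot,z_\tau),\qquad v_t=\sum_{\tau\le t}\operatorname{sgn}\big(u_{\tau-1}(z_\tau)\big)\mathbf K(\cdot,z_\tau).$$

*Lemma 2:* There are $\theta\in[1/3,2/3]$, a constant $c_*$, and smooth, bounded, nonnegative, 1-Lipschitz functions $\phi_{\pm1}$ with the following property. For every labeling by signs and every run from $\mathbf Q_0=0$,

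$$f_T=\eta\big(\theta u_T+(1-\theta)v_T\big),\qquad g_{f_T}(x)=c_*-\tfrac12y_xf_T(x).$$

*Proof:* Let $F$ be the finite set of all sums $\sum_{t=1}^Te_t\mathbf K(x,w_t)$ with $e_t\in\{-1,0,1\}$ and $x,w_t\in\mathsf D$. The map $\omega(u,v)=\eta(\theta u+(1-\theta)v)$ is injective on $F^2$ for all but finitely many $\theta$. Fix such a $\theta\in[1/3,2/3]$. At each point $\omega=\omega(u,v)$, we prescribe

$$\phi_y(\omega)=c_*-\tfrac12y\omega,\qquad\phi_y'(\omega)=-\theta y-(1-\theta)\operatorname{sgn}u.\tag{4}$$

To realize (4), start from $c_*-yh/2$, where $h$ is smooth, bounded, 1-Lipschitz, and equal to the identity near these points. Choose a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)=0$, $\chi'(0)=1$, and $-1/3\le\chi'\le1$. At each $\omega$, add $a\varepsilon\chi((\cdot-\omega)/\varepsilon)$, where $a$ is the prescribed slope plus $y/2$. Note that $|a|\le3/2$.

For small $\varepsilon$, the supports are disjoint and the derivative on each is $-y/2+a\chi'$. Where $\chi'\ge0$, this lies between $-y/2$ and the prescribed slope. Elsewhere its modulus is at most $1/2+1/2$. So $\phi_y$ is 1-Lipschitz, and it is nonnegative for large $c_*$.

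All entries of $u_t$ and $v_t$ lie in $F$. Induction with (3) and (4) gives $f_t=\eta(\theta u_t+(1-\theta)v_t)$ for all $t\le T$. ∎

Now let the labels be independent uniform signs, independent of $z_1,\dots,z_T$ and of the sampled simplices. At a given step $t$, write $z=z_t$, $b_x=\mathbf K(z,x)$, and $N_x=\#\{\tau<t:z_\tau=x\}$. Then $u_{t-1}(z)=\sum_xN_xb_xy_x$. Define

$$I_x=\mathbb E_y\big[y_x\operatorname{sgn}u_{t-1}(z)\big],\qquad\Delta_t=b_z+\sum_xb_xI_x.$$

Since $\operatorname{sgn}$ is monotone, $b_xI_x\ge0$. Moreover, $I_x=0$ if $N_x=0$, and $\sum_xI_x^2\le1$ by Bessel's inequality.

*Lemma 3:* If $m\le n/2$, then $\sum_{t=1}^T\mathbb E\Delta_t\gtrsim T\Psi_k$.

*Proof:* If $k=1$, the term $b_z$ suffices. Let $k\ge2$. At least $T/3$ steps satisfy $t-1\ge T/2$, and we fix one of them.

With products of vectors taken entrywise, (2) and two applications of the Cauchy–Schwarz inequality give

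$$\tfrac13\|Nb\|_2^2\le\Big(\sum_xN_xb_xI_x\Big)^2\le\Big(\sum_xb_xI_x\Big)\sum_xN_x^2b_xI_x\le\Big(\sum_xb_xI_x\Big)\|N^2b\|_2.\tag{5}$$

Enlarge $\{z_1,\dots,z_T\}$ to a $k$-element set $W$ by adding uniformly random elements. The law of $(z_1,\dots,z_T,W)$ is invariant under permutations of $\mathsf D$. Thus $(W,z)$ is uniform among pairs with $z\in W$. Let $\mathbb E'$ denote expectation given $(W,z)$. By the same invariance, for $j\ge1$,

$$\mathbb E'N_z^j=\mathbb EN_z^j,\qquad\mathbb E'N_x^j=\frac1{k-1}\,\mathbb E\sum_{x'\ne z}N_{x'}^j\quad(x\in W\setminus\{z\}).$$

Put $\mu=T/k\ge1$. Two different steps use the same simplex with probability at most $1/m+1/n\le3/4$. Hence $\mathbb E'N_x\ge\mu/8$ for $x\in W\setminus\{z\}$.

Next, let $V_\tau$ be the total number of steps that use the simplex $z_\tau$. The multiplicity $M$ of $z_\tau$ in the sample has law $1+\mathrm{Bin}(m-1,1/n)$. Given $M$, the law of $V_\tau$ is $1+\mathrm{Bin}(T-1,M/m)$. A binomial variable of mean $a$ has fourth moment at most $a^4+6a^3+7a^2+a\le(a+2)^4$. Therefore

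$$\|V_\tau\|_{L^4}\le3+\frac Tm\|M\|_{L^4}\le7\mu.$$

Since $N_z\le V_t$ and $\sum_xN_x^4\le\sum_\tau V_\tau^3$, it follows that $\mathbb E'N_x^4\le(7\mu)^4$ for all $x\in W$.

Let $\beta=(\sum_{x\in W}b_x^2)^{1/2}$. Jensen's inequality yields

$$\mathbb E'\|Nb\|_2\ge\frac\mu8\sqrt{\beta^2-b_z^2},\qquad\mathbb E'\|N^2b\|_2\le49\mu^2\beta.$$

Take square roots in (5), apply $\mathbb E'$, and use the Cauchy–Schwarz inequality. This gives $\beta\,\mathbb E'\sum_xb_xI_x\gtrsim\beta^2-b_z^2$. As $0\le b_z\le\beta$, we obtain $\mathbb E'\Delta_t\gtrsim\beta$.

Finally, enlarge $\{x_1,\dots,x_k\}$ to a $k$-element set in the same way. Given this set and $x_1$, each element has expected multiplicity at most 2 among $x_1,\dots,x_k$. Jensen's inequality gives $\Psi_k\le\sqrt2\,\mathbb E\beta$. ∎

*Proof (Proof of Theorem 1):* Only the lower bound remains. Use the loss of Lemma 2, and let $m_x$ be the multiplicity of $x$ in the sample. The gap of one run equals

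$$\frac12\sum_x\Big(\frac{m_x}m-\frac1n\Big)y_xf_T(x).$$

Step $t$ contributes $\eta\big(\theta b_z\mathbf 1_{x=z}+(1-\theta)b_xI_x\big)$ to $\mathbb E_y[y_xf_T(x)]$. This is nonnegative, and it vanishes unless $m_x\ge1$. In that case $m_x/m-1/n\ge1/(2m)$. The average of $\mathbb EG$ over labelings is therefore at least $\frac\eta{12m}\sum_t\mathbb E\Delta_t$. By Lemma 3, some fixed labeling attains the claimed bound. ∎

*Remark 1 (Probability bound):* Repeat the proof of Lemma 1 with $J=\{1,\dots,m\}$ and with $g_f-g_{f_0}$ in place of $g_f$. The supremum is nonnegative because $f_0\in\mathcal F$, so Markov's inequality applies. Hoeffding's inequality controls the gap of $f_0$. For losses with values in $[0,\gamma]$, we obtain, with probability at least $1-\delta$,

$$G\le\frac{12\eta T\Psi_m}{\delta m}+\gamma\sqrt{\frac{\ln(2/\delta)}{2m}}.$$

### C. The Gap of the Simplicial Complex Filter

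*Theorem 2:* Let $\mathbf B$ be the unit-weight SCN filter of a complex of order $s$. Define $\psi$ in three settings.

1. If $\mathsf D=\mathcal S_p$ with $0\le p\le s$, let
$$\psi=p^2+\sum_{d=1}^sd^{-p}+\Big(\rho\sum_{d=1}^sd^{2-p}\Big)^{1/2}.$$
2. If $\mathsf D=\mathcal S$, let $\psi=1$.
3. If $\mathsf D=\mathcal S$ and the complex is required to be pure, let $\psi=1/s+\sqrt{\rho/s}$.

In each setting, every complex and every $\mathbf X$ satisfy

$$\Gamma\lesssim\|\mathbf X\|_2^2\,\psi\,\frac{\eta T}m\qquad\text{for all }\eta,T,\text{ and }m\le n.$$

Conversely, in each setting and for all $s$ and $p$, there are complexes with arbitrarily large $n$ for which $\mathbf X=\mathbf I$ gives

$$\Gamma\gtrsim\alpha^2\,\psi\,\frac{\eta T}m\qquad\text{for all }\eta,T,\text{ and }m\le n/2.$$

The series $\sum_d d^{2-p}$ diverges exactly when $p\le3$, which places the transition at tetrahedra. Identity features are the choice made in [1] for the edge and triangle tasks.

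### D. Proof of Theorem 2

Lemma 4 reduces the problem to matrix estimates. Lemmas 5 and 6 supply the upper estimates, and Lemma 7 gives the main construction.

*Lemma 4:* We have

$$\Psi_k\le\|\mathbf X\|_2^2\Big[\frac1n\|\mathbf B_{\mathsf D}\|_{S_2}^2+\Big(\frac\rho n\|\mathbf B_{\mathsf D}\|_{S_4}^4\Big)^{1/2}\Big].\tag{6}$$

If $\mathbf K\ge\mathbf K^\circ\ge0$ and every row of $\mathbf K^\circ$ attains its maximum on the diagonal, then

$$\Psi_k\ge\frac1{3n}\sum_{x\in\mathsf D}\Big(\mathbf K^\circ(x,x)+\sqrt\rho\,\|\mathbf K^\circ(x,\cdot)\|_2\Big).\tag{7}$$

*Proof:* Separating the term $j=1$ and using Jensen's inequality gives $\Psi_k\le\operatorname{tr}\mathbf K/n+\sqrt k\,\|\mathbf K\|_F/n$. This implies (6).

For (7), fix $x_1=x$. Put $a=\mathbf K^\circ(x,x)$, $b=\|\mathbf K^\circ(x,\cdot)\|_2$, and $\xi=a^2+\sum_{j=2}^k\mathbf K^\circ(x,x_j)^2$. Since $b^2\le na^2$,

$$\mathbb E\xi=a^2+(k-1)b^2/n\ge\max\{a^2,\rho b^2\}.$$

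Also, $\operatorname{Var}\xi\le a^2\mathbb E\xi\le(\mathbb E\xi)^2$. By (2), $\mathbb E\sqrt\xi\ge\sqrt{\mathbb E\xi/2}\ge(a+\sqrt\rho\,b)/3$. ∎

For fixed $p$ and $q>p$, write $\mathbf P_q=\widehat{\mathbf A}_{p,q}\widehat{\mathbf A}_{p,q}^\top$.

*Lemma 5:* For $\mathsf D=\mathcal S_p$ and $j\in\{2,4\}$,

$$\frac1n\|\mathbf B_{\mathsf D}\|_{S_j}^j\lesssim p^j+\sum_{d=1}^sd^{\,j-2-p}.$$

*Proof:* Let $\mathbf U=\sum_{q>p}\mathbf P_q$. Since $0\preceq\mathbf P_q\preceq\mathbf I$, the trace of a product of these matrices is at most the trace of any one factor. In each term of $\operatorname{tr}\mathbf U^j$, choose the factor with the largest index. At most $jd^{j-1}$ terms have largest index $p+d$. With $p'=\min\{p,4\}$, (1) gives

$$\operatorname{tr}\mathbf U^j\le jn\sum_{d=1}^s\frac{d^{j-1}}{\binom{p+1+d}d}\le120jn\sum_{d=1}^sd^{\,j-2-p'}\lesssim n\sum_{d=1}^sd^{\,j-2-p}.$$

For $p>4$, the last step holds because both sums lie between 1 and 2.

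Apart from $\alpha\mathbf U$, the matrix $\mathbf B_{\mathsf D}$ has two parts. The terms involving orders below $p$ have total spectral norm at most $p$, and hence Schatten $j$-norm at most $pn^{1/j}$. The part $\mathbf C=[\mathbf B_{pq}]_{q>p}$ satisfies $\mathbf C\mathbf C^\top\preceq\mathbf U$, so $\|\mathbf C\|_{S_j}^j\le\operatorname{tr}\mathbf U^{j/2}\le n+\operatorname{tr}\mathbf U^j$. The triangle inequality completes the proof. ∎

*Lemma 6:* For $n=|\mathcal S|$ and $j\in\{2,4\}$, we have $\|\mathbf B\|_{S_j}^j\lesssim n$. If $\mathcal S$ is pure, then $\|\mathbf B\|_{S_j}^j\lesssim n/s$.

*Proof:* Let $\mathbf E_d$ have the blocks $\widehat{\mathbf A}_{p,p+d}$ in positions $(p,p+d)$ and zeros elsewhere. Then $\|\mathbf E_d\|_2\le1$ and

$$\mathbf B=\sum_{d=1}^s\Big[\alpha(\mathbf E_d\mathbf E_d^\top+\mathbf E_d^\top\mathbf E_d)+(1-\alpha)(\mathbf E_d\mathbf L_d+\mathbf E_d^\top\mathbf L_d')\Big],$$

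where $\mathbf L_d$ and $\mathbf L_d'$ are diagonal with entries in $[0,1]$. Consequently,

$$\|\mathbf B\|_{S_j}\le2\sum_d\|\mathbf E_d\|_{S_j}\le2\sum_{d=1}^s\Big(\sum_p\lambda_{p,p+d}\Big)^{1/j}.\tag{8}$$

Fix $q$ and consider only the faces of $q$-simplices. Each such $p$-face lies in at least $q-p$ such $(p+1)$-faces, and each of the latter contains $p+2$ of the former. By (1), $\lambda_{p,q}$ is therefore nondecreasing in $p$, where we set $\lambda_{q,q}=n_q$.

Let $q=p+d$. If $p<d$, then $p+1\le(q+1)/2$, and so

$$n\ge\lambda_{p,q}\sum_{l\ge p+1}\binom{q+1}l\ge2^q\lambda_{p,q}.$$

If $p\ge d$, then $\lambda_{p,q}\le n_p/\binom{2d}d\le2^{-d}n_p$. Together these give $\sum_p\lambda_{p,p+d}\le3n2^{-d}$, and (8) proves the first claim.

In a pure complex, $n_p=\binom{s+1}{p+1}\lambda_{p,s}$. The sequence $\lambda_{p,s}$ is nondecreasing in $p$, whereas $1/\binom{p+1+d}d$ is decreasing. Chebyshev's sum inequality with weights $\binom{s+1}{p+1}$ gives

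$$\frac1n\sum_p\lambda_{p,p+d}\le2^{-s}\sum_{l=1}^{s+1}\frac{\binom{s+1}l}{\binom{l+d}d}=2^{-s}\sum_{l=1}^{s+1}\frac{\binom{s+1+d}{l+d}}{\binom{s+1+d}d}\le2\prod_{i=1}^d\frac{2i}{s+1+i}.$$

Every factor is at most one, so the right side is $\lesssim s^{-\min\{d,5\}}$. By (8),

$$\|\mathbf B\|_{S_j}\lesssim n^{1/j}\big(s^{-1/j}+s^{1-5/j}\big)\lesssim(n/s)^{1/j}.\qquad∎$$

To match Lemma 5, a typical simplex must receive a contribution from every dyadic range of orders. The obstacle is that a large simplex has very many faces, which can dominate the degrees at lower orders. We offset this by attaching many extra nodes to the smaller simplices.

*Lemma 7:* Let $p\le3$, $s\ge16$, $\mathsf D=\mathcal S_p$, and $\mathbf X=\mathbf I$. There are complexes of order $s$, with arbitrarily large $n$, such that for all $k\le n$,

$$\Psi_k\gtrsim\alpha^2\Big[\sum_{d=1}^sd^{-p}+\Big(\rho\sum_{d=1}^sd^{2-p}\Big)^{1/2}\Big].$$

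*Proof:* Put $r=p+1$, $h=\lfloor\log_2s\rfloor$, and $\mathcal V=\{0,1\}^e$, where $e\ge2h$ is large.

*Construction.* For each $4\le i\le h$, divide $\mathcal V$ into $2^i$ groups according to the first $i$ bits. Identify each group with the field of $2^{e-i}$ elements, and assign distinct field elements $a_g$ to the groups $g$. An *$i$-block* selects the node $P(a_g)$ from each group $g$, for some polynomial $P$ of degree at most $p$. By interpolation, $r$ nodes from distinct groups lie in exactly one $i$-block. Any other $r$-set lies in none.

Take disjoint sets $O_i$ of new nodes, with sizes defined downward from $i=h$ by

$$M_i=|O_i|=2^s\Big(s+\sum_{j>i}M_j\Big).$$

Let $\mathcal S$ be generated by the sets $C\cup\{o\}$, where $C$ is an $i$-block and $o\in O_i$, together with one disjoint $s$-simplex.

*Degrees.* Fix $i$, put $c=2^i$, and let $c/2<q\le c$. Let $x$ be an $r$-subset of an $i$-block $C$. Exactly $M_i\binom{c-r}{q-r}$ of the $q$-simplices containing $x$ meet $O_i$.

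Generators with index below $i$ are too small to contain a $q$-simplex. Also, $x$ lies in at most one block of each index. Hence at most $2^s(s+\sum_{j>i}M_j)=M_i$ other $q$-simplices contain $x$, and

$$\mathbf Z_{p,q}(x,x)\le2M_i\binom{c-r}{q-r}.$$

*Entries.* Let $x,x'$ be $r$-subsets of $C$, and put $w=|x\cup x'|\le8$. At least $M_i\binom{c-w}{q-w}$ of the $q$-simplices contain both. Thus

$$\mathbf P_q(x,x')\ge\frac1{2\binom{q+1}r}\prod_{l=r}^{w-1}\frac{q-l}{c-l}\ge\frac{2^{-14}}{\binom cr}.$$

Here the product has at most four factors, each at least $1/8$, and $\binom{q+1}r\le2\binom cr$.

Let $\boldsymbol\Pi_i(x,x')=1/\binom{2^i}r$ if $x$ and $x'$ lie in a common $i$-block, and let it be zero otherwise. Then $\boldsymbol\Pi_i^2=\boldsymbol\Pi_i$. Summing over $q$ gives $\mathbf B_{pp}\ge2^{-15}\alpha\sum_i2^i\boldsymbol\Pi_i$. All entries are nonnegative, so

$$\mathbf K\ge\mathbf B_{pp}^2\ge\mathbf K^\circ:=2^{-30}\alpha^2\sum_{i=4}^h4^i\boldsymbol\Pi_i.$$

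Each row of $\mathbf K^\circ$ attains its maximum on the diagonal.

*Rows.* Suppose the $r$ nodes of $x\subset\mathcal V$ lie in distinct groups for $i=4$. Then $x$ lies in an $i$-block for every $i$. As $e\to\infty$, the proportion of such sets among all $r$-sets of nodes tends to $\prod_{l<r}(1-l/16)>1/2$. So they form at least half of $\mathcal S_p$ for large $e$. Each satisfies

$$\mathbf K^\circ(x,x)\gtrsim\alpha^2\sum_{i=4}^h2^{i(1-p)}\gtrsim\alpha^2\sum_{d=1}^sd^{-p},$$

$$\|\mathbf K^\circ(x,\cdot)\|_2^2\gtrsim\alpha^4\sum_{i=4}^h2^{i(3-p)}\gtrsim\alpha^4\sum_{d=1}^sd^{2-p}.$$

Now apply (7). ∎

*Proof (Proof of Theorem 2):* By Theorem 1, it suffices to estimate $\Psi_k$. The upper bounds follow from (6), Lemmas 5 and 6, and $\rho\le1$.

For the lower bound in setting 1, Lemma 7 covers $p\le3$ with $s\ge16$. In all other cases, $\psi\lesssim p^2+1$. Take many disjoint simplices of order $\max\{p,1\}$ and one further disjoint $s$-simplex. Outside this last component, $\mathbf B_{pp}(x,x)$ equals $\alpha p$ if $p\ge1$, and $\alpha/2$ if $p=0$. Hence $\Psi_k\ge\operatorname{tr}\mathbf K/n\gtrsim\alpha^2(p^2+1)$. The complex used for $p=0$ also settles setting 2.

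For setting 3, take the nodes $\{0,\dots,s\}\times\mathbb Z_M$ with $M\ge2^{s+1}$. Let the maximal simplices be the sets $\{(i,a_i):0\le i\le s\}$ with $\sum_ia_i=0$. There are $M^s$ simplices of order $s$, exactly $(s+1)M^s$ of order $s-1$, and at most $2^{s+1}M^{s-1}$ others. So at least half of all simplices have order $s-1$.

Each of these lies in exactly one $s$-simplex. Thus $\boldsymbol\Pi=\widehat{\mathbf A}_{s-1,s}\widehat{\mathbf A}_{s-1,s}^\top$ is a projection whose blocks have size $s+1$ and entries $1/(s+1)$. Applying (7) to $\mathbf K^\circ=\alpha^2\boldsymbol\Pi$, extended by zeros, gives $\Psi_k\gtrsim\alpha^2(1/s+\sqrt{\rho/s})$. ∎

*Remark 2 (Convex losses):* Suppose that each $\phi_y$ is convex and 1-Lipschitz, that $\phi_y'$ is $\nu$-Lipschitz, and that $\eta\nu\max_x\mathbf K(x,x)\le2$. Then every SGD update is nonexpansive [3]. Replacing $x_j$ by $x_j'$ moves $\mathbf Q_T$ by at most $\eta c_j\big(\mathbf K(x_j,x_j)^{1/2}+\mathbf K(x_j',x_j')^{1/2}\big)$, where $\mathbb Ec_j=T/m$. The stability argument of [3] then gives $\mathbb EG\le2\eta T\operatorname{tr}\mathbf K/(mn)$. Such losses therefore satisfy the upper bounds of Table I with the terms containing $\rho$ deleted.

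## V. An Explicit Loss

The loss in Lemma 2 can have very large curvature and range. We now show that the three polynomial rates do not depend on this freedom.

### A. A Lower Bound With Small Steps

For $\nu\ge1$, take $\sigma=\tanh$ and

$$\ell(\hat y,y)=2-y\hat y-H(\hat y),\qquad H(\hat y)=\frac{\ln\cosh(\nu\hat y)}{4\nu}.\tag{9}$$

On $[-1,1]^2$, this loss has values in $[0,3]$. As a function of $\hat y$, it has Lipschitz constant at most $5/4$ and smoothness constant at most $\nu/4$.

*Theorem 3:* Let $p\le2$ and $N=\binom{s+1}{p+1}\ge1024$. Let $\mathcal S$ be a disjoint union of any number of $s$-simplices, with $\mathsf D=\mathcal S_p$ and $m=n$. Train with (9) from $\mathbf Q_0=0$, using the learning rate defined by

$$\frac{\eta T}m=\frac{t_*}{\alpha^2s^2},\qquad t_*=100(1+\nu^{-1}\ln s).$$

There are labels in $\{\pm1\}$ and features with $\|\mathbf X\|_2=1$ such that, for all sufficiently large $T$,

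$$\mathbb EG\ge\frac1{20\sqrt N}\gtrsim\frac{\alpha^2s^{(3-p)/2}}{1+\nu^{-1}\ln s}\cdot\frac{\eta T}m.$$

For $\nu=1$, the loss is fixed, and the bound matches Theorem 2 at $\rho=1$ up to a factor $\ln s$ for fixed $\alpha$. For $\nu=\ln s$, it matches up to a constant. By Remark 2, nonconvexity thus costs a power of $s$ even with small steps.

### B. Proof of Theorem 3

Let the columns of $\mathbf X_p$ be the indicator vectors of the components, divided by $\sqrt N$. Set all other features to zero. In each component $b$, choose labels whose sum $Y_b^*$ satisfies $|Y_b^*|\le1$.

Each of the $s$ summands of $\mathbf B_{pp}/\alpha$ fixes these indicator vectors. Thus $\mathbf K$ equals $\alpha^2s^2/N$ within a component and zero between components. The output on component $b$ is therefore a single number $v_b$.

Fix the sample. Let $m_b$ be the number of samples in component $b$, and let $Y_b$ be the sum of their labels. The recursion (3) is an Euler scheme with step $t_*/T$, plus martingale noise of total variance $O(1/T)$. Its drift is bounded and Lipschitz. By Doob's and Gronwall's inequalities, the final output converges in probability, as $T\to\infty$, to the value at time $t_*$ of the solution of

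$$\dot v_b=\frac1N\Big(Y_b+\frac{m_b}4\tanh(\nu v_b)\Big)(1-v_b^2)^2,\qquad v_b(0)=0.$$

The loss is bounded and there are finitely many samples. Hence $\mathbb EG$ converges to

$$\frac1n\sum_b\mathbb E\big[(Y_b-Y_b^*)v_b+(m_b-N)H(v_b)\big],\tag{10}$$

with each $v_b$ evaluated at time $t_*$.

The solution has the sign of $Y_b$, and its modulus is nondecreasing. Suppose $Y_b\ne0$ and $m_b\ge N/2$. While $|v_b|\le1/2$,

$$\frac{d|v_b|}{dt}\ge\frac1{2N}+\frac1{32}\min\{\nu|v_b|,1\}.$$

So $|v_b|$ reaches $1/2$ by time $32\nu^{-1}\ln(1+N/16)+16$. This is at most $t_*$, because $1+N/16\le s^3$.

The variable $Y_b$ is a sum of $m$ independent copies of a variable $\zeta\in\{0,\pm1\}$ with $m\mathbb E\zeta^2=N$ and $|m\mathbb E\zeta|\le1$. Expanding the moments gives $\mathbb EY_b^2\ge N$ and $\mathbb EY_b^4\le3N^2+7N+5\le4N^2$. By (2), $\mathbb E|Y_b|\ge\sqrt N/2$.

Since $m_b$ has mean $N$ and variance at most $N$, we have $\Pr(m_b<N/2)\le4/N$. Together with $|Y_b|\le m_b$, this gives $\mathbb E[|Y_b|\mathbf 1_{m_b<N/2}]\le2$. Therefore

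$$\mathbb E[Y_bv_b]\ge\sqrt N/4-1.$$

Moreover, $|Y_b^*v_b|\le1$. Since $0\le H\le1/4$,

$$\mathbb E[(m_b-N)H(v_b)]\ge-\tfrac18\mathbb E|m_b-N|\ge-\sqrt N/8.$$

Each of the $n/N$ terms in the sum in (10) is thus at least $\sqrt N/8-2\ge\sqrt N/16$. The limit of $\mathbb EG$ is at least $1/(16\sqrt N)$, which proves the first inequality. The second follows from $N\le(s+1)^{p+1}$ and the choice of $\eta$. ∎

## VI. Conclusion

We have determined the order of the worst-case expected generalization gap of a scalar-output SCN layer with unit weights, fixed $\alpha$, Lipschitz losses, and $m\le n/2$ uniform samples. The constant $\kappa$ of [1] can be replaced by a constant multiple of $\eta T\psi\|\mathbf X\|_2^2$. No bound that uses only the Lipschitz constant of the loss can have smaller order. The dependence on $s$ is polynomial for the three tasks studied in [1], logarithmic for tetrahedra, and absent for higher orders.

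Our results do not give the exact rate at every training time when the curvature and range of the loss are both fixed. In particular, we do not know whether one fixed loss exhibits the factor $\sqrt{\ln s}$ for tetrahedra. Deeper networks and nonuniform sampling also lie outside our analysis.
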